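# Multi-View Causal Discovery without Pairing: Algorithms and Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear Gaussian structural equation model becomes identifiable when it is observed through several correlated views. Existing methods of this kind must know which sample of one view corresponds to which sample of another. We ask whether the causal ordering can still be learned after each view has been shuffled. With a fixed number of views it cannot, whatever the sample size. Under shared disturbances and an averaged diversity condition, however, the ordering can be learned if and only if both the number of views $m$ and the number of samples $n$ tend to infinity. This holds although every view is exactly Gaussian, has its own weights and noise levels, and cannot be re-paired with the others. We give an algorithm, linear in $mn$, which reads the ordering from the sampling fluctuations of higher moments. For large $n$, the minimax error lies between $\exp(-C\log^3 m)$ and $\exp(-c\log^2 m)$. Without shared disturbances, the ordering can be out of reach for all $m$ and $n$.

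## 1 Introduction

Causal discovery aims to infer the direction of influence between variables from passive observations. For a linear structural equation model (SEM) with Gaussian disturbances, a single data set is not enough, because every ordering of the variables fits every covariance matrix.

Two remedies are well established. One assumes non-Gaussian disturbances (Shimizu et al., 2006; Shimizu, 2012). The other compares several independent domains whose distributions differ in a structured way (Ghassami et al., 2018; Perry et al., 2022).

Heurtebise et al. (2025) developed a third remedy. In their Linear Multi-View Acyclic Model (LiMVAM), views such as subjects exposed to the same stimuli have correlated disturbances, and the covariances between views reveal the ordering. Those authors distinguish the multi-view setting from the multi-domain one by two features: the views are *dependent*, and their samples are *paired*.

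These two features can be separated. Subjects may receive the same stimuli in different, unrecorded orders, or several sites may measure the same individuals and be unable to link their records. The views are then dependent, but no covariance between them can be computed. Is dependence alone enough to learn the causal ordering?

We answer this question with four results.

1. We give an *algorithm* that recovers the ordering from shuffled Gaussian views under the shared-disturbance model. Polynomially many views and samples suffice (Theorem 2).
2. We show that a shuffled view carries a *bounded amount of information*, however many samples it has (Theorem 3).
3. We prove that the ordering is learnable *if and only if* $\min(m,n)\to\infty$. For large $n$, we determine the minimax error up to one factor $\log m$ in the exponent (Theorem 4).
4. We show that the pairing itself *cannot be recovered*, and that the positive result fails for general LiMVAMs (Propositions 5 and 6).

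## 2 Background

**LiMVAM.** Each view $i=1,\dots,m$ is a vector in $\mathbb R^p$ satisfying
$$x^i=B^ix^i+e^i. \tag{1}$$
The vectors $e_j=(e_j^1,\dots,e_j^m)$ are independent over $j$. Throughout this paper they are centered Gaussian with positive variances. We write $\varepsilon_j^i=e_j^i/\mathrm{sd}(e_j^i)$, and $R_j=(\rho_j^{ii'})$ for the correlation matrix of $e_j$.

**Causal ordering.** The union graph has an edge $k\to j$ if $B^i_{jk}\ne0$ for some $i$, and it is assumed acyclic. An ordering is *valid* if parents precede their children. A set $J$ of variables is *ancestral* if it contains the parents of its members. Given a valid ordering, each $B^i$ is estimated by least squares within view $i$, which needs no pairing. The ordering is therefore the only difficulty.

**Broken samples.** A sample of pairs whose two halves have been shuffled separately is called a broken sample (DeGroot and Goel, 1980). The fluctuations of the sample cumulants of the two halves remain correlated (Chan and Loh, 2001). For a fixed nondegenerate Gaussian law, this is too little information even to detect the dependence consistently (Bai and Hsing, 2005; Jiao et al., 2025).

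**Notation.** We take $m,n\ge2$ and write $\operatorname{avg}_{i\ne i'}$ for the average over ordered pairs of distinct views. The $L^q$ norm of a random variable is $\|\cdot\|_q$. The letter $C$ denotes absolute constants, and $C_d$ constants depending only on $d$.

## 3 A Multi-View Model with Unknown Pairing

**Shuffled LiMVAM.** Draw $n$ independent copies $(x^1(t),\dots,x^m(t))$ of Eq. 1. We observe
$$\tilde X^i=\big(x^i(\pi_i(1)),\dots,x^i(\pi_i(n))\big),\qquad i=1,\dots,m,$$
where the $\pi_i$ are hidden, independent, uniform permutations.

**Model assumptions.** The first assumption is the Gaussian case of the shared-disturbance model of Heurtebise et al. (2025, Assumption 4), which builds on Richard et al. (2021) and Chen et al. (2024). We also allow zero loadings.

**Assumption 1 (Shared disturbances).** *There are loadings $\lambda_j^i\in[0,1)$ and independent standard Gaussian variables $s_j,z_j^i$ such that*
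$$\varepsilon_j^i=\lambda_j^is_j+\sqrt{1-(\lambda_j^i)^2}\;z_j^i .$$

Thus $\rho_j^{ii'}=\lambda_j^i\lambda_j^{i'}$ for $i\ne i'$. We denote by $S$ the sample of size $n$ of the shared vector $s$.

The second assumption is a quantitative counterpart of their diversity condition, with an average over pairs of views in place of a single pair. We measure the strength of an edge $k\to j$ in view $i$ by the scale-free quantity
$$\beta^i_{jk}=|B^i_{jk}|\,\mathrm{sd}(e^i_k)\,\mathrm{sd}(e^i_j)\,/\,\mathrm{var}(x^i_j).$$

**Assumption 2 (Correlation and diversity, at level $\gamma>0$).** *For every edge $k\to j$:*

*a) $\lambda_j^i\ge\gamma$ and $\lambda_k^i\ge\gamma$ for all $i$;*

*b) $\operatorname{avg}_{i\ne i'}\ \beta^i_{jk}\,\big|(\rho_j^{ii'})^2-(\rho_k^{ii'})^2\big|\ge\gamma$.*

Weights, variances and loadings are otherwise arbitrary, and faithfulness is not assumed. The views may also all have the same Gaussian law. In that case there is no non-Gaussianity, no distribution shift and no pairing to exploit.

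## 4 Estimation by tetrads and recursive residuals

### 4.1 Causal ordering using recursive residuals

As in DirectLiNGAM (Shimizu et al., 2011), we build the ordering one variable at a time. Let $J$ be the set already ordered and $j\notin J$ a candidate. List the variables as follows: first $J$, then $j$, then the others by increasing index. In each view, regress every variable on its predecessors in this list and standardize the residual. Call the result $a^i$ for the candidate, and $b_k^i$ for $k\notin J\cup\{j\}$.

These symbols denote population residuals, and also the vectors of their $n$ sample values. We write $\hat a^i,\hat b^i_k$ for the least-squares residuals, computed with an intercept and rescaled to Euclidean norm $\sqrt n$.

Suppose $J$ is ancestral. If $J$ contains all parents of $j$, then every $\mathrm{corr}(a^i,b_k^{i'})$ vanishes. Otherwise Assumption 2 forces some of them away from zero. With paired data one estimates these correlations directly, as the DirectLiMVAM algorithm of Heurtebise et al. does. We need a substitute.

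### 4.2 Statistics that survive shuffling

Let $h_d$ be the Hermite polynomial of degree $d$, normalized in $L^2$ of the standard Gaussian law. For $a\in\mathbb R^n$ and $d\ge3$, define
$$T_d(a)=\frac1{\sqrt n}\sum_th_d(a_t),\qquad U_d(a)=\binom n2^{-1/2}\sum_{t<t'}h_d(a_t)h_d(a_{t'}),\qquad V_d(a)=T_{2d}(a).$$
For instance, $T_3$ is a rescaled sample skewness. These statistics ignore the order of the samples. On Gaussian data they are pure sampling noise, but part of that noise comes from $S$ and is common to all views:
$$\mathbb E[U_d(\varepsilon^i_j)\mid S]=(\lambda_j^i)^{2d}\,U_d(s_j),\qquad \mathbb E[V_d(\varepsilon^i_j)\mid S]=(\lambda_j^i)^{2d}\,V_d(s_j). \tag{2}$$

It is tempting to treat the views as observations and test whether $V_d(a^i)$ and $V_d(b^i_k)$ are correlated over $i$. This test is not valid. The loadings of different variables may themselves be correlated over $i$, and since there is only one realization of $S$, their effect does not average out. The loadings are incidental parameters in the sense of Neyman and Scott (1948).

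Eq. 2 offers a way to eliminate them. The statistics $U_d$ and $V_d$ are uncorrelated, yet the loading enters both with the same power, so it cancels in a determinant.

### 4.3 Tetrad criterion: TetradLiMVAM

For collections $a=(a^i)_i$ and $b=(b^i)_i$, define
$$\mathrm{TC}_d(a,b)=\operatorname*{avg}_{i\ne i'}\ \big[U_d(a^i)V_d(a^{i'})-V_d(a^i)U_d(a^{i'})\big]\,V_d(b^{i'}). \tag{3}$$
With bars denoting averages over views, this equals
$$\frac m{m-1}\Big(\overline{U_d(a)}\cdot\overline{V_d(a)V_d(b)}-\overline{V_d(a)}\cdot\overline{U_d(a)V_d(b)}\Big).$$
It has the form of a tetrad difference in factor analysis (see Spirtes et al., 2001), with the unknown loading in the role of the factor.

**Proposition 1 (TC criterion).** *Under Assumptions 1 and 2, let $J$ be ancestral and $j\notin J$.*

*(i) If $J$ contains all parents of $j$, then $\|\mathrm{TC}_d(a,b_k)\|_2\le4\cdot125^d/\sqrt m$ for all $k$ and $d$.*

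*(ii) Otherwise, there is a $k$ such that $\|\mathrm{TC}_d(a,b_k)\|_2\ge\big(\gamma^2/(2p)\big)^{2d}-C_d/n$ for all $d$.*

The proof is in Appendix B. The criterion leads to the following procedure.

> **Algorithm 1: TetradLiMVAM**
>
> **Input:** shuffled views, a set $\mathcal D$ of degrees, a threshold $\eta$.
>
> 1. *Ordering.* Start with the empty list $J$ and repeat $p$ times:
>    - (a) For each $j\notin J$, compute the residuals $\hat a^i,\hat b^i_k$ within each view.
>    - (b) Accept $j$ if $|\mathrm{TC}_d(\hat a,\hat b_k)|\le\eta$ for all $k\notin J\cup\{j\}$ and $d\in\mathcal D$.
>    - (c) Append to $J$ the smallest accepted index, or the smallest remaining index if none is accepted.
> 2. *Weights.* In each view, regress every variable on its predecessors in $J$.
>
> **Output:** the ordering and the estimates of $B^1,\dots,B^m$.

With $\mathcal D=\{3\}$, the cost is $O(mnp^4)$. The estimated ordering is unchanged if the variables of any view are shifted or rescaled, or if its samples are permuted in any way.

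### 4.4 Consistency without pairing

**Theorem 2 (Recovery of the ordering).** *Suppose Assumptions 1 and 2 hold, and let $N=\min(m,n)$. With $\mathcal D=\{3\}$ and $\eta=N^{-9/19}$, Algorithm 1 returns a valid ordering with probability at least*
$$1-C\,p^{5/2}\gamma^{-2/3}N^{-1/38}.$$

The proof is in Appendix C. It shows that, with this probability, the output is one specific valid ordering. The estimated weights then coincide with the least-squares estimates of an oracle who knows that ordering. The number of views required does not grow with $n$. We have not optimized the exponent $1/38$, which comes from a general anti-concentration inequality.

## 5 Limits of estimation without pairing

**Bounded information.** The next result does not need Assumption 1.

**Theorem 3 (Information in shuffled views).** *Consider two Gaussian LiMVAMs with the same within-view covariances, whose matrices $R_j$ all satisfy $R_j\succeq\delta I$ with $\delta>0$. For every $n$, the laws $\mathsf P,\mathsf P'$ of their shuffled data satisfy*
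$$\mathrm{KL}(\mathsf P\,\|\,\mathsf P')\le4m\,(2/\delta)^{p+2}.$$
*Moreover, every model with $R_j\succeq\delta I$ and at least one edge belongs to such a pair, in which the two models have no valid ordering in common.*

Hence, for fixed $m$, no estimator is consistent at both models as $n\to\infty$.

**Minimax error.** Let $\mathcal R(m,n)$ be the smallest worst-case probability of returning an invalid ordering. The worst case is over all models on $p$ variables satisfying Assumptions 1 and 2.

**Theorem 4 (Learnability and rate).** *Fix $p\ge2$ and $0<\gamma\le1/32$.*

*(i) We have $\mathcal R(m,n)\ge\frac14e^{-C\min(m,n)}$. Together with Theorem 2, this gives $\mathcal R(m,n)\to0$ if and only if $\min(m,n)\to\infty$.*

*(ii) There is $c=c(p,\gamma)>0$ such that, for all large $m$,*
$$e^{-C\log^3m}\le\liminf_{n\to\infty}\mathcal R(m,n)\le\limsup_{n\to\infty}\mathcal R(m,n)\le e^{-c\log^2m}.$$
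*Algorithm 1 attains the upper bound with $O(\log m)$ degrees.*

The error thus decays faster than any power of $m$, but far more slowly than it would if the views were independent observations. The reason is that all views share one sample $S$. With probability at least $e^{-C\log^3m}$, its empirical moments up to an order of about $\log m$ are so nearly Gaussian that $m$ views cannot tell $S$ from a rotation of $S$.

**The pairing remains unknown.** Algorithm 1 does not succeed by implicitly re-pairing the data.

**Proposition 5.** *In a Gaussian LiMVAM with all $R_j\succeq\delta I$, consider any estimator of $\pi_1$ that is given the data, the parameters and $\pi_2,\dots,\pi_m$. Its expected fraction of correct entries is at most $\big(1+\frac p2\log\frac1\delta\big)/\log n$, for every $m$.*

Under Assumption 1 one may take $\delta=1-\max_{i,j}(\lambda^i_j)^2$.

**Shared disturbances matter.** Diversity alone does not suffice, even with infinitely many views.

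**Proposition 6.** *For every $m$, there are two bivariate Gaussian LiMVAMs with opposite causal directions, both satisfying Assumption 2b with $\gamma=1/144$, such that for every $n$, every estimator based on shuffled data errs with probability above $0.3$ under one of them.*

The results of this section are proved in Appendices D and E.

## 6 Discussion and related work

**Multi-view vs. multi-domain.** Shuffled data look like multi-domain data. Multi-domain methods, including the recent ones of Ouyang et al. (2026) and Xu et al. (2026), draw their information from differences between the laws of the domains. Theorem 2 also covers views with identical laws. What separates the two settings is therefore dependence. Knowing the pairing reduces the number of views needed from unboundedly many to as few as two.

**Related work.** The model and the use of cross-view correlations come from Heurtebise et al. (2025). Using higher-order sampling fluctuations of a broken sample as paired observations goes back to Chan and Loh (2001), and Jiao et al. (2025) use the same principle for detection. The second-moment bound in Lemma 10 below is due to Bai and Hsing (2005) and Jiao et al. (2025). Gong et al. (2026) study detection with unknown regression coefficients. These works concern two files. Theorem 3 extends the impossibility to any number of Gaussian views and compares two dependent models, while Theorem 2 shows that it can be overcome as views are added.

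Work on many shuffled views (Wee et al., 2026; Wang and Hu, 2026) aims to recover the matching, which Proposition 5 rules out here. A recent preprint (arXiv:2612.47709) studies causal discovery from batched marginal tables of discrete variables, and also uses the joint fluctuations of unlinked reports. In our setting there is a single batch, and every view contains all the variables.

**Limitations.** The guarantees are theoretical, and we report no experiments. The bound in Theorem 2 is too weak to predict behavior at realistic sizes. All views must share the same $n$ draws of $s$. The gap between $\log^2m$ and $\log^3m$ in Theorem 4 remains open.

## 7 Conclusion

Multi-view causal discovery does not require the pairing to be known. Under shared and diverse disturbances, the sampling noise common to the views determines the causal ordering, and a tetrad criterion extracts it despite view-specific parameters. The price is a growing number of views, for which no number of samples can substitute.

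# Appendix

Section A lists the standard results we use. Section B analyzes the criterion, and Section C the algorithm. Section D proves the impossibility results, and Section E the rate in $m$.

## A Standard facts

**(F1) Hermite polynomials** (Janson, 1997). For jointly Gaussian standardized $x,y$ with correlation $r$, we have $\mathbb E[h_d(x)\mid y]=r^dh_d(y)$. This gives Eq. 2 and $\mathbb E\,h_d(x)h_{d'}(y)=r^d\mathbf 1_{d=d'}$. If $|r|<1$, the density of $(x,y)$ with respect to the independent law is given by Mehler's formula:
$$\sum_{d\ge0}r^dh_d(x)h_d(y)=(1-r^2)^{-1/2}\exp\frac{2rxy-r^2(x^2+y^2)}{2(1-r^2)}.$$

**(F2) Hypercontractivity** (Janson, 1997, Ch. 5). A polynomial $f$ of degree at most $\nu$ in jointly Gaussian variables satisfies $\|f\|_q\le(q-1)^{\nu/2}\|f\|_2$ for $q\ge2$.

**(F3) Anti-concentration** (Carbery and Wright, 2001). If moreover $\|f\|_2>0$, then $\mathbb P(|f|\le u\|f\|_2)\le C\nu u^{1/\nu}$ for $u>0$, whatever the number of variables.

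**(F4) Transport** (Talagrand, 1996). If $\mathsf Q$ is standard Gaussian in any dimension, then $W_2^2(\mathsf P,\mathsf Q)\le2\,\mathrm{KL}(\mathsf P\|\mathsf Q)$, where $W_2$ is the Wasserstein distance.

**(F5) Testing** (Tsybakov, 2009, Ch. 2). The two error probabilities of any test sum to at least $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$.

## B Tetrad criterion

### B.1 Technical lemmas

Let $J$ be ancestral. Then $x^i_J$ and $\varepsilon^i_J$ span the same space. Hence $a^i$ and the $b^i_k$ form an orthonormal basis of $\mathrm{span}(\varepsilon_l^i:l\notin J)$. Write
$$a^i=\sum_{l\notin J}u^i_l\,\varepsilon^i_l .$$
The unit vector $u^i$ is supported on $j$ and its ancestors.

**Lemma 7.** *If $j$ has a parent outside $J$, then $\operatorname{avg}_{i\ne i'}\mathrm{corr}(a^i,b_k^{i'})^2\ge\gamma^2/(4p)$ for some $k$.*

*Proof.* Let $k_0$ be the last parent of $j$ outside $J$ in some valid ordering. The edge $k_0\to j$ is the only directed path from $k_0$ to $j$. Indeed, a longer path would pass through a later parent of $j$, and that parent would lie outside $J$ because $J$ is ancestral.

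The residual of $x^i_j$ on $x^i_J$ therefore has coefficient $1$ on $e^i_j$ and coefficient $B^i_{jk_0}$ on $e^i_{k_0}$. Its variance is at most $\mathrm{var}(x^i_j)$, so $|u^i_ju^i_{k_0}|\ge\beta^i_{jk_0}$.

Fix $i\ne i'$, abbreviate $\rho_l=\rho_l^{ii'}$, and put
$$M=\mathrm{diag}(\rho_l)_{l\notin J},\qquad g=(u^{i'})^\top Mu^i,\qquad \xi_{ii'}=Mu^i-g\,u^{i'}.$$
Both $M$ and $g$ are symmetric in $i,i'$ and have norm at most one. The coefficient vectors of the $b_k^{i'}$ form an orthonormal basis of $(u^{i'})^\perp$, so
$$|\xi_{ii'}|^2=\sum_k\mathrm{corr}(a^i,b^{i'}_k)^2.$$
Moreover $(M^2-g^2I)u^i=M\xi_{ii'}+g\,\xi_{i'i}$. Keeping the coordinates $j$ and $k_0$ gives
$$|\xi_{ii'}|+|\xi_{i'i}|\ge\Big[(u^i_j)^2(\rho_j^2-g^2)^2+(u^i_{k_0})^2(\rho_{k_0}^2-g^2)^2\Big]^{1/2}\ge|u^i_ju^i_{k_0}|\,|\rho_j^2-\rho_{k_0}^2|.$$
The last step minimizes over $g^2$ and uses $(u_j^i)^2+(u^i_{k_0})^2\le1$.

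By Assumption 2b, $\operatorname{avg}|\xi_{ii'}|\ge\gamma/2$, so $\operatorname{avg}|\xi_{ii'}|^2\ge\gamma^2/4$. There are fewer than $p$ values of $k$, and the claim follows. ∎

**Lemma 8.** *Let $y_1,\dots,y_4\in\mathbb R^n$ collect $n$ independent copies of four jointly Gaussian standardized variables with correlations $r_{vw}$. Then*
$$\big|\mathbb E[U_d(y_1)U_d(y_2)V_d(y_3)V_d(y_4)]-r_{12}^{2d}\,r_{34}^{2d}\big|\le C_d/n.$$

*Proof.* Expand the product as $\binom n2^{-1}n^{-1}$ times a sum over $t_1<t_2$, $t_3<t_4$, $t_5$ and $t_6$. A term has mean zero if some index value occurs only once. There are $O(n^2)$ terms with at most two distinct values. Each has mean bounded by $C_d$, so together they contribute at most $C_d/n$.

In the remaining terms, three values occur exactly twice each. By (F1), the mean vanishes if a factor $h_d$ is matched with a factor $h_{2d}$. So we need $t_5=t_6$ and $(t_1,t_2)=(t_3,t_4)$. There are $\binom n2(n-2)$ such terms, each with mean $r_{12}^{2d}r_{34}^{2d}$. ∎

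### B.2 Proof of Proposition 1

On a standard Gaussian vector, $U_d$ and $V_d$ are polynomials of degree $2d$ with unit $L^2$ norm.

**(i)** Here $a^i=\varepsilon_j^i$, and $b^i_k$ involves only the $\varepsilon^i_l$ with $l\ne j$. Given $S$, the vectors $a^i,a^{i'},b_k^{i'}$ are therefore independent. By Eq. 2, the summand in Eq. 3 has conditional mean
$$(\lambda^i_j\lambda^{i'}_j)^{2d}\big[U_d(s_j)V_d(s_j)-V_d(s_j)U_d(s_j)\big]\,\mathbb E[V_d(b_k^{i'})\mid S]=0.$$
The views are independent given $S$, so summands with no view in common are orthogonal. The fraction of pairs of summands that share a view is $\frac{4m-6}{m(m-1)}\le\frac4m$. By Hölder's inequality and (F2) with $q=6$, each summand has $L^2$ norm at most $2\cdot125^d$. This proves (i).

**(ii)** Take $k$ from Lemma 7 and let $Z=\frac1p\sum_{l=1}^pU_d(s_l)$, so that $\|Z\|_2\le1$. Apply Lemma 8 to the terms of $\mathbb E[Z\cdot\mathrm{TC}_d]$. The first product in Eq. 3 has no leading term, since $\mathrm{corr}(a^{i'},b_k^{i'})=0$. Hence
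$$-\mathbb E[Z\cdot\mathrm{TC}_d]\ \ge\ \operatorname*{avg}_{i\ne i'}\Big[\mathrm{corr}(a^i,b_k^{i'})^{2d}\cdot\frac1p\sum_l\mathrm{corr}(a^{i'},s_l)^{2d}\Big]-\frac{C_d}n .$$
Since $j$ has a parent, every index in the support of $u^{i'}$ is an endpoint of an edge. Assumption 2a then gives
$$\sum_l\mathrm{corr}(a^{i'},s_l)^2=\sum_l(\lambda^{i'}_lu^{i'}_l)^2\ge\gamma^2.$$
By Jensen's inequality, first over $l$ and then over $(i,i')$, the average above is at least $(\gamma^2/p)^d\big(\gamma^2/(4p)\big)^d$. The Cauchy–Schwarz inequality concludes. ∎

## C Consistency of TetradLiMVAM

### C.1 Effect of estimating the residuals

We will use the identity
$$U_d(a)=\sqrt{\frac n{2(n-1)}}\Big(T_d(a)^2-\frac1n\sum_th_d(a_t)^2\Big). \tag{4}$$

**Lemma 9.** *If $d\ge3$ and $n\ge p+C_d$, then for any fixed $J,j,k$,*
$$\mathbb E\big|\mathrm{TC}_d(\hat a,\hat b_k)-\mathrm{TC}_d(a,b_k)\big|\le C_d\sqrt{p/n}.$$

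*Proof.* Let $y\sim\mathcal N(0,I_n)$ be any of the population residuals, $\hat y$ its estimate, and $F\in\{U_d,V_d\}$. It suffices to show
$$\|F(\hat y)-F(y)\|_2\le C_d\sqrt{p/n}\qquad\text{and}\qquad\|F(\hat y)\|_4\le C_d .$$
We can then replace the three factors of each product in Eq. 3 one at a time, using Hölder's inequality.

*Step 1: centering and scaling.* Let $y^\circ=\omega y+\mu\mathbf 1$ be the empirically standardized version of $y$. Then $n\omega^{-2}\sim\chi^2_{n-1}$ and $\mu=-\omega\bar y$. So $\omega-1$ and $\mu$ are $O(n^{-1/2})$ in every fixed $L^q$ once $n$ is large enough. Expand
$$h_d(\omega x+\mu)=\sum_{l\le d}c_l(\omega,\mu)h_l(x).$$
The $c_l$ are polynomials with $c_l(1,0)=\mathbf 1_{l=d}$. For standard Gaussian $\zeta$, the partial derivatives of $c_0=\mathbb E\,h_d(\omega\zeta+\mu)$ at $(1,0)$ are $\mathbb E\,h_d''(\zeta)$ and $\mathbb E\,h_d'(\zeta)$. Both vanish because $d\ge3$. Therefore
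$$T_d(y^\circ)-T_d(y)=\sqrt n\,c_0+\sum_{l=1}^d(c_l-\mathbf 1_{l=d})\,T_l(y)$$
is $O(n^{-1/2})$ in every fixed $L^q$, and likewise with $2d$ in place of $d$. Each difference $h_d(y_t^\circ)^2-h_d(y_t)^2$ obeys the same bound. By Eq. 4, $\|F(y^\circ)-F(y)\|_4\le C_d/\sqrt n$.

*Step 2: regression.* The vector $y$ is independent of its $v<p$ regressors. Let $\Pi_0$ project onto $\mathbf 1^\perp$, and let $\Pi$ project onto the orthogonal complement of $\mathbf 1$ and the regressors. Then
$$y^\circ=\sqrt n\,\Pi_0y/|\Pi_0y|,\qquad \hat y=\sqrt n\,\Pi y/|\Pi y|.$$
The angle $\phi$ between these vectors is acute, so $\mathbb E(1-\cos\phi)\le\mathbb E\sin^2\phi=v/(n-1)$.

The law of $(y^\circ,\hat y)$ is invariant under orthogonal maps of $\mathbf 1^\perp$. In particular both vectors are uniform on the same sphere, which gives $\|F(\hat y)\|_4=\|F(y^\circ)\|_4\le C_d$. Decompose $F=\sum_{l\le2d}F_l$ into spherical harmonics on this sphere. The Funk–Hecke formula gives
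$$\|F(\hat y)-F(y^\circ)\|_2^2=2\sum_{l\le2d}\big(1-\mathbb E\,G_l(\cos\phi)\big)\|F_l\|_2^2,$$
where $G_l$ is the Gegenbauer polynomial of degree $l$, with $G_l(1)=1$ and $|G_l|\le1$ on $[-1,1]$. By Markov's inequality for polynomials, $|G_l'|\le l^2$ on that interval. The right-hand side is thus at most $C_d\,p/n$. ∎

### C.2 Proof of Theorem 2

We may assume $N\ge C_0\,p^6\gamma^{-12}$ for a large absolute constant $C_0$, since otherwise the claim is trivial for $C$ large enough.

Define a reference ordering by always appending the smallest variable whose parents are all listed already. This ordering is deterministic and valid, and its initial segments are ancestral. The algorithm returns it provided that, at each initial segment $J$:

- the next reference variable passes all its tests, and
- every variable with a parent outside $J$ fails the test for the index $k$ of Proposition 1(ii).

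These are at most $2p^2$ conditions.

By Proposition 1(i), Lemma 9 and Markov's inequality, a condition of the first kind fails with probability at most
$$C\sqrt{p/N}\big/\eta=C\sqrt p\,N^{-1/38}.$$

For the second kind, $\mathrm{TC}_3(a,b_k)$ is a Gaussian polynomial of degree at most $18$, with $L^2$ norm at least $\frac12\big(\gamma^2/(2p)\big)^6$. By Lemma 9 and (F3), the failure probability is at most
$$\mathbb P\big(|\mathrm{TC}_3(a,b_k)|\le2\eta\big)+C\sqrt{p/N}\big/\eta\le C(\eta\,p^6\gamma^{-12})^{1/18}+C\sqrt p\,N^{-1/38}.$$
Since $\eta^{1/18}=N^{-1/38}$, a union bound completes the proof. ∎

## D Impossibility results

### D.1 The density of a shuffled view

For $\alpha\in\mathbb N^p$, let $h_\alpha(x)=\prod_lh_{\alpha_l}(x_l)$. Let $\kappa$ range over finite multisets of nonzero multi-indices, with multiplicities $\kappa(\alpha)$ and total degree $|\kappa|$.

If $\kappa$ has at most $n$ elements, pad it with zeros to length $n$. For a sample $X=(x(t))_t$, define $H_\kappa(X)$ as the sum of $\prod_th_{\alpha(t)}(x(t))$ over the distinct arrangements $(\alpha(1),\dots,\alpha(n))$ of the padded multiset, divided by the square root of their number. These functions are orthonormal under the standard Gaussian law. If $\kappa$ has more than $n$ elements, set $H_\kappa=0$.

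**Lemma 10** (Bai and Hsing, 2005; Jiao et al., 2025). *Let $w,x\sim\mathcal N(0,I_p)$ be jointly Gaussian with cross-covariance $\mathrm{diag}(r)$, where $|r_l|<1$. Given a sample $W$ of $w$, the shuffled sample $\tilde X$ has density*
$$L(W,X)=\sum_\kappa r^\kappa H_\kappa(W)H_\kappa(X),\qquad r^\kappa=\prod_\alpha(r^\alpha)^{\kappa(\alpha)},$$
*with respect to the standard Gaussian law. For independent standard Gaussian $W$ and $X$,*
$$\mathbb E\,L(W,X)^2\le\prod_{\alpha\ne0}(1-r^{2\alpha})^{-1}.$$

*Proof.* Multiply Mehler's formula over coordinates and samples, and average over permutations of $X$. Averaging replaces each product of Hermite polynomials in $X$ by its mean over arrangements. Grouping the terms by multiset gives the expansion. Orthonormality gives $\mathbb E L^2\le\sum_\kappa r^{2\kappa}$, which equals the stated product. ∎

### D.2 Proof of Theorem 3

Whiten each view, using the same matrix for both models. A whitened view is an orthogonal transform of $\varepsilon^i$. The two joint covariances $K,K'$ therefore have identity diagonal blocks and dominate $\delta I$. Write $\mathsf P_K$ for the law of the shuffled data, and $\mathsf Q=\mathsf P_I$ for the standard Gaussian law on $\mathbb R^{mnp}$.

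*Step 1: divergence from independence.* Let $K_0\succeq\theta I$ have identity diagonal blocks. Each $\tilde X^i$ is marginally standard Gaussian, so
$$\mathrm{KL}(\mathsf P_{K_0}\|\mathsf Q)=\sum_{i\ge2}I(\tilde X^i;\tilde X^1,\dots,\tilde X^{i-1}).$$
By canonical correlation analysis, after a rotation of $x^i$ there is a linear function $w$ of $(x^1,\dots,x^{i-1})$ with two properties. The pair $(w,x^i)$ is as in Lemma 10, and $x^i$ depends on the earlier views only through $w$.

The conditional covariance of $x^i$ is a Schur complement of a principal submatrix of $K_0$, so $1-r_l^2\ge\theta$. By data processing, Jensen's inequality and Lemma 10, the $i$-th term is at most
$$I(\tilde X^i;W)\le\log\mathbb EL^2\le\sum_{\alpha\ne0}\frac{r^{2\alpha}}{1-r^{2\alpha}}\le\frac1\theta\prod_l\frac1{1-r_l^2}\le\theta^{-p-1}.$$
By (F4), $W_2^2(\mathsf P_{K_0},\mathsf Q)\le2m\theta^{-p-1}$.

*Step 2: smoothing.* Put $\theta=\delta/2$ and $K_0=(K-\theta I)/(1-\theta)$, and define $K_0'$ likewise. Step 1 applies to both matrices, so the triangle inequality gives $W_2^2(\mathsf P_{K_0},\mathsf P_{K_0'})\le8m\theta^{-p-1}$.

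Adding white noise commutes with shuffling. Hence, if $Y\sim\mathsf P_{K_0}$ and $G\sim\mathsf Q$ are independent, then $\sqrt{1-\theta}\,Y+\sqrt\theta\,G\sim\mathsf P_K$. Couple $Y$ optimally with $Y'\sim\mathsf P_{K_0'}$. Convexity of the divergence gives
$$\mathrm{KL}(\mathsf P_K\|\mathsf P_{K'})\le\frac{1-\theta}{2\theta}\,\mathbb E|Y-Y'|^2\le4m\,\theta^{-p-2}.$$

*Step 3: a competing model.* Let $j$ be the first variable that has a parent in some valid ordering. Its parents have no parents, so there is a valid ordering that lists them first and $j$ next. Exchange $j$ with the parent $k$ just before it.

Refit each view's covariance by regressions in the new ordering, and keep the matrices $R_l$. In a view with $B^i_{jk}\ne0$, the partial correlation of $x_j^i$ and $x_k^i$ given the other parents is nonzero. The new model therefore has the edge $j\to k$. ∎

### D.3 Proof of Theorem 4(i)

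The remaining two-point arguments use the mixing matrices
$$A_\to=\begin{pmatrix}1&0\\ 2^{-1/2}&2^{-1/2}\end{pmatrix},\qquad A_\leftarrow=\begin{pmatrix}2^{-1/2}&2^{-1/2}\\0&1\end{pmatrix},$$
which satisfy $A_\to A_\to^\top=A_\leftarrow A_\leftarrow^\top=:\Sigma$. The model $x^i=A\,\mathrm{diag}(\sigma_1,\sigma_2)\,\varepsilon^i$ has the edge $1\to2$ if $A=A_\to$, and $2\to1$ if $A=A_\leftarrow$. In both cases $\beta=\sigma_1\sigma_2/(\sigma_1^2+\sigma_2^2)$. When $p>2$, we add isolated variables with zero loadings, which carry no information.

Give every view the squared loadings $(3/4,1/4)$, so that $\rho_1^2-\rho_2^2=1/2$. Assumption 2 holds for both choices of $\sigma$ below.

With $\sigma=(1,1)$, Theorem 3 applies with $p=2$ and $\delta=1/4$. The divergence between the two directions is at most $Cm$.

With $\sigma=(\sqrt3,1)$, every view equals $A\,\mathrm{diag}(3/2,1/2)\,s$ plus independent noise. This noise has covariance $\frac34\Sigma$ in both directions. The data can thus be simulated from $n$ draws of the first term without knowing the direction. By data processing, the divergence is at most $Cn$.

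Apply (F5) to whichever pair gives the smaller bound. ∎

### D.4 Proof of Proposition 5

Let $\mathsf P$ be the joint law of $\pi_1$, $\tilde X^1$ and the unshuffled views $2,\dots,m$. Let $\mathsf Q$ make these three objects independent, with the same marginals. Then
$$\mathrm{KL}(\mathsf P\|\mathsf Q)=n\,I(x^1;x^2,\dots,x^m)\le\frac{np}2\log\frac1\delta.$$
Under $\mathsf Q$, the number $F$ of correct entries is distributed as the number of fixed points of a uniform permutation. So $\mathbb E_{\mathsf Q}\binom Fk=1/k!$ for $k\le n$, and $\mathbb E_{\mathsf Q}\,n^F=\sum_{k\le n}(n-1)^k/k!\le e^n$. The variational formula for the divergence gives $\log n\cdot\mathbb E_{\mathsf P}F\le\mathrm{KL}(\mathsf P\|\mathsf Q)+n$. ∎

### D.5 Proof of Proposition 6

Split the views into two groups whose sizes differ by at most one. Let $s^{(1)},s^{(2)}\sim\mathcal N(0,I_2)$ be jointly Gaussian with cross-covariance $\mathrm{diag}(1/3,0)$. In group $g$, put
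$$x^i=A\,(s^{(g)}+z^i)/\sqrt2,\qquad A\in\{A_\to,A_\leftarrow\}.$$
At least half of the pairs of views lie in different groups, and these have $\rho_1=1/6$ and $\rho_2=0$. Since $\beta=1/2$, Assumption 2b holds with $\gamma=1/144$.

The data can be simulated, without knowing $A$, from separately shuffled samples of $As^{(1)}$ and $As^{(2)}$. For each view, add $\mathcal N(0,\Sigma)$ noise, divide by $\sqrt2$ and shuffle again.

By Lemma 10, in either direction, the $\chi^2$ divergence of these two shuffled samples from two independent $\mathcal N(0,\Sigma)$ samples is at most $\prod_{k\ge1}(1-9^{-k})^{-1}-1\le1/7$. Since $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, the two directions are within total variation $7^{-1/2}<0.4$ of each other. Apply (F5). ∎

## E Proof of Theorem 4(ii)

### E.1 Upper bound

Run Algorithm 1 with $\eta=m^{-1/4}$, and let $\mathcal D$ consist of the odd $d\ge3$ with $(2p/\gamma^2)^{2d}\le m^{1/8}$. For large $m$, we have $|\mathcal D|\ge c_1\log m$ with $c_1=c_1(p,\gamma)>0$. Since $2p/\gamma^2\ge12$, we also have $125^d\le m^{1/8}$ for $d\in\mathcal D$.

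Fix $m$, and take any sequence of models with $n\to\infty$. Pass to a subsequence along which the union graph and the indices $k$ of Proposition 1(ii) are constant, and the correlation matrices of all population residuals converge.

Fix a triple $(J,j,k)$ with $J$ ancestral. By Lyapunov's central limit theorem and (F1), the variables $T_l(a^i),T_l(b^i_k)$ converge jointly to a Gaussian family in which different degrees $l$ are independent. By Eq. 4 and Lemma 9,
$$\big(\mathrm{TC}_d(\hat a,\hat b_k)\big)_{d\in\mathcal D}\longrightarrow(Y_d)_{d\in\mathcal D}\quad\text{in law}.$$
Here $Y_d$ is a polynomial of degree at most $4$ in the limit variables with $l\in\{d,2d\}$. These sets are disjoint for distinct odd $d$, so the $Y_d$ are independent.

By (F2), $\mathrm{TC}_d(a,b_k)$ is bounded in $L^4$, so its $L^2$ norm converges to $\|Y_d\|_2$. The bounds of Proposition 1 therefore pass to the limit.

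In case (i), $\|Y_d\|_2\le4m^{-3/8}$. Then (F2) with $q=\log m$ gives
$$\mathbb P(|Y_d|\ge\eta)\le(4q^2m^{-1/8})^q.$$
In case (ii), $\|Y_d\|_2\ge m^{-1/8}$. Then (F3) and independence give
$$\mathbb P\Big(\max_{d\in\mathcal D}|Y_d|\le\eta\Big)\le(Cm^{-1/32})^{c_1\log m}.$$
Both events are closed, so by the portmanteau theorem these bounds also hold for the limit superior of the probabilities at finite $n$. The union bound of Section C.2, now over at most $2p^2|\mathcal D|$ conditions, gives $e^{-c\log^2m}$ for large $m$. The sequence of models was arbitrary, so the bound is uniform. ∎

### E.2 Lower bound

*Step 1: two models.* Let $\lfloor m/2\rfloor$ views have $x^i=\varepsilon^i$, with squared loadings $(3/4,1/4)$. Let the others have $x^i=A\varepsilon^i$, with squared loadings $(1/2,1/2)$ and $A\in\{A_\to,A_\leftarrow\}$. At least a quarter of the pairs have $i$ in the second group and $i'$ in the first, and each such pair contributes $\frac12\cdot\frac14$. So Assumption 2 holds with $\gamma=1/32$.

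Condition on $S$. The views are then independent, and those of the first group have the same law in both models. Multiply those of the second group by $A_\to^{-1}$, and note that $O=A_\to^{-1}A_\leftarrow$ is orthogonal. Each of these views has density $L(S,\cdot)$ in one model and $L(OS,\cdot)$ in the other, with $r_1=r_2=2^{-1/2}$. By Lemma 10, the squared $L^2$ distance between the two densities is
$$\Delta_n=\sum_\kappa2^{-|\kappa|}\big(H_\kappa(S)-H_\kappa(OS)\big)^2 .$$
The conditional total variation between the two models is at most $\frac m2\sqrt{\Delta_n}$. By (F5),
$$\mathcal R(m,n)\ge\tfrac14\,\mathbb P(\Delta_n<m^{-2}). \tag{5}$$

*Step 2: the limit of $\Delta_n$.* Put $T_\alpha(S)=n^{-1/2}\sum_th_\alpha(s(t))$ for $\alpha\ne0$. These converge jointly to independent standard Gaussian variables $\tau_\alpha$. Within each degree, $(T_\alpha(OS))_\alpha$ is a fixed orthogonal transform of $(T_\alpha(S))_\alpha$. Let $\tau'$ be the same transform of $\tau$. Then
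$$\Xi:=\sum_{\alpha\ne0}2^{-|\alpha|}\tau_\alpha^2=\sum_{\alpha\ne0}2^{-|\alpha|}(\tau'_\alpha)^2 .$$

For each fixed $\kappa$, the limit theorem for degenerate symmetric statistics (Rubin and Vitale, 1980) states that
$$H_\kappa(S)-\prod_\alpha h_{\kappa(\alpha)}\big(T_\alpha(S)\big)\longrightarrow0\quad\text{in probability}.$$
The same holds for $OS$. The terms of $\Delta_n$ with $|\kappa|>\nu$ have total mean at most $4\sum_{|\kappa|>\nu}2^{-|\kappa|}$. This tends to zero as $\nu\to\infty$, uniformly in $n$, because $\sum_\kappa2^{-|\kappa|}=\prod_{\alpha\ne0}(1-2^{-|\alpha|})^{-1}$ is finite. Hence $\Delta_n$ converges in law to
$$\Delta=\Psi(\tau,\tau)-2\Psi(\tau,\tau')+\Psi(\tau',\tau'),\qquad \Psi(y,y')=\prod_{\alpha\ne0}\ \sum_{l\ge0}2^{-l|\alpha|}h_l(y_\alpha)h_l(y'_\alpha).$$

For $0\le r\le1/2$, the exponent in Mehler's formula is at most $r(x^2+y^2)$ in absolute value. Each of the three values of $\Psi$ is therefore of the form $\Psi_0e^\vartheta$, with the same finite constant $\Psi_0$ and $|\vartheta|\le2\Xi$. It follows that $\Delta\le C\,\Xi$ whenever $\Xi\le1$.

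By Eq. 5 and the portmanteau theorem,
$$\liminf_n\mathcal R(m,n)\ge\tfrac14\,\mathbb P(\Xi<\epsilon),\qquad\epsilon=1/(Cm^2).$$

*Step 3: a small-ball estimate.* Choose $\nu=O(\log m)$ such that $\sum_{|\alpha|>\nu}2^{-|\alpha|}\le\epsilon/4$. By Markov's inequality, the part of $\Xi$ with $|\alpha|>\nu$ is at most $\epsilon/2$ with probability at least $1/2$.

Since $\sum_{\alpha\ne0}2^{-|\alpha|}=3$ in dimension two, the remaining part is below $\epsilon/2$ if each of its $O(\log^2m)$ coordinates satisfies $\tau_\alpha^2<\epsilon/6$. These events are independent of each other and of the first part, and each has probability at least $1/(Cm)$. Therefore $\mathbb P(\Xi<\epsilon)\ge e^{-C\log^3m}$. ∎
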